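# The Logarithmic Overlap Threshold for Cross-Validated Local Linear Regression with Ergodic Missing at Random Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baghli, Bouanani and Bouzebda studied local linear regression for ergodic functional data with responses missing at random (MAR). Their rates concern deterministic bandwidths, and they leave open the theory of the cross-validated bandwidth that they use in practice. We determine how far such a theory can go in a basic case of their model. The complete data are i.i.d., the semi-metric is given by one uniformly distributed projection, the errors are Gaussian and the regression function is $C^2$. The kernel is symmetric, and it is Lipschitz and bounded away from zero on its support. Each response is observed with a stationary ergodic probability $\pi$ that may depend on the covariate and on the past, and whose mean given the covariate is continuous. If $\mathbb E\log(1/\pi)<\infty$, then leave-one-out cross-validation, with leverages capped at $1/2$, is asymptotically optimal for the in-sample squared error. No mixing is needed. No weaker moment of $1/\pi$ suffices, even if the marginal observation probability is a constant arbitrarily close to one. On a grid spanning $[n^{-1+\alpha},n^{-\alpha}]$, $0<\alpha<1/5$, the average squared error is then almost surely at least $n^{-\alpha-o(1)}$ infinitely often, at sample sizes where the best bandwidth gives at most $n^{-4/5+o(1)}$.

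**Keywords:** local linear estimation; cross-validation; ergodic data; missing at random; lower bound; self-normalized martingales

**MSC:** 62G08; 62G20; 62D10; 60G42

## 1. Introduction

Local linear fitting with a functional covariate was developed in [1] by means of locating functions. Kernel regression for stationary ergodic functional data was treated in [2], and responses missing at random were added in [3]. Baghli, Bouanani and Bouzebda [4] combine these three features. Their theorems are stated for deterministic bandwidths, whereas their confidence intervals and simulations use leave-one-out cross-validation. They close by asking for an analysis of such rules under MAR, including their minimax optimality.

The literature suggests that cross-validation should work. It is asymptotically optimal for independent data [5,6], also with functional covariates [7]. Mixing data are treated in [8,9] and, for local polynomials, in [10]. Markov data are treated in [11,12], and related criteria are analyzed in [13] for a deterministic design with martingale difference errors. The familiar failure of the method is caused by correlated errors [14], which the martingale condition of [4] excludes.

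We show that ergodic missingness creates another obstruction, and we locate it exactly. We work with i.i.d. complete data, Gaussian errors, a one-projection semi-metric and a kernel bounded away from zero on its support. Let $\pi$ be the probability of observing a response given its covariate and the past. Theorem 1 shows that cross-validation with capped leverages is asymptotically optimal when $\mathbb E\log(1/\pi)<\infty$. Theorem 2 shows that, under any weaker moment condition, it can select nearly the smallest bandwidth offered, infinitely often. The example is MAR in the whole-sample sense of Rubin [15], and its proportion of missing responses is as small as desired. Thus no lower bound $p<1$ on the marginal propensity, which is the quantity controlled in [4], carries the optimized rate over to the cross-validated bandwidth.

The logarithm has a parametric ancestor. Lai and Wei [16] showed that adaptive regressors can inflate the least squares error by a logarithmic factor, and lower bounds of this kind appear in [17,18]. Our bisection rule is a version of that effect. Our upper bound uses the method of mixtures for self-normalized martingales [19,20]. The contribution here is the exact threshold for cross-validation along one stationary process. Its main ingredient is a bound for moving windows that loses only one logarithm, although the local Gram matrix may pass through many scales within one bandwidth.

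Section 2 introduces the model and the criterion. Section 3 states the results and the lemmas behind them, and Section 4 discusses their limits. The proofs are in Appendix A, and the martingale inequalities that they use are recalled in Appendix B.

## 2. The MAR Model and the Cross-Validated Estimator

Let $X$ take values in a Hilbert space and fix a direction $\vartheta$. We use the projection locating functions $\beta(z,x)=\delta(x,z)=\langle\vartheta,z-x\rangle$ from Section 2 of [4]. A regression operator that is Hölder for the semi-metric $|\delta|$ depends only on $U=\langle\vartheta,X\rangle$, so the model is
$$Y_i=r(U_i)+\epsilon_i .$$
The triples $(X_i,\epsilon_i,W_i)$, $i\in\mathbb Z$, are i.i.d. with independent components. Both $U_i$ and the auxiliary variable $W_i$ are uniform on $[0,1]$, and $\epsilon_i\sim N(0,1)$. The triples are adapted to a filtration $(\mathcal F_i)$, and the $i$th is independent of $\mathcal F_{i-1}$.

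A *mechanism* is a sequence of jointly measurable random functions $\pi_i:[0,1]\to(0,1]$, with $\pi_i$ determined by $\mathcal F_{i-1}$. The response $Y_i$ is observed when
$$\varrho_i:=\mathbb 1\{W_i\le\pi_i(U_i)\}=1 .$$
For a stationary mechanism, $\mathbb P(\varrho_i=1\mid X_i,Y_i)=p(U_i)$ with $p(u)=\mathbb E\pi_1(u)$. This is the MAR condition of [4].

The estimator $\widehat r_h(x)$ of [4] is the intercept in the problem
$$\min_{c_0,c_1}\sum_{j=1}^n\varrho_j\big(Y_j-c_0-c_1(U_j-x)\big)^2K\Big(\frac{U_j-x}{h}\Big).$$
At an observed design point it is unique, and $\widehat r_h(U_i)=\sum_{j:\varrho_j=1}H_{ij}Y_j$ with leverage $H_{ii}\in[0,1]$. When $H_{ii}<1$, the leave-one-out residual equals $(Y_i-\widehat r_h(U_i))/(1-H_{ii})$. We define
$$\mathrm{CV}_n(h)=\sum_{i=1}^n\varrho_i\left(\frac{Y_i-\widehat r_h(U_i)}{1-\min(H_{ii},1/2)}\right)^2,\qquad L_n(h)=\sum_{i=1}^n\varrho_i\big(\widehat r_h(U_i)-r(U_i)\big)^2. \tag{1}$$
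Let $\widehat h_n$ minimize $\mathrm{CV}_n$ over a set $\mathcal H_n$. We call cross-validation *asymptotically optimal* if $L_n(\widehat h_n)/\min_{\mathcal H_n}L_n\to1$ in probability.

## 3. Main Results

### 3.1. Assumptions and Notation

**(A.1)** $r\in C^2[0,1]$.

**(A.2)** $K$ is a symmetric probability density vanishing outside $[-1,1]$. On $[-1,1]$ it is Lipschitz and bounded below by some $K_0>0$.

**(A.3)** $\mathcal H_n$ is a set of reciprocals of integers. Its least and greatest elements satisfy $\underline h_n\ge n^{-1+\alpha}$, for some $\alpha>0$, and $\overline h_n\to0$.

**(A.4)** The sequence $(X_i,\epsilon_i,W_i,\pi_i)$ is strictly stationary and ergodic, and $p(\cdot)$ is continuous.

With $\mu_2=\int t^2K(t)\,dt$, put
$$R_n(h)=\frac{\|K\|_2^2}{h}+\frac{\mu_2^2}{4}\,nh^4\int_0^1p(u)\,r''(u)^2\,du .$$
For $h\in\mathcal H_n$ we write
$$M=1/h,\qquad N=nh,\qquad \mathfrak b=h^2\|r''\|_\infty,\qquad K_{ij}=K\big((U_j-U_i)/h\big),$$
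$$\xi_i=\varrho_i\epsilon_i,\qquad \nu=\sum_{i=1}^n\varrho_i\delta_{U_i},\qquad \bar\pi_n=\frac1n\sum_{i=1}^n\pi_i .$$
We divide $[0,1]$ into $M$ *cells* $I$ of length $h$. For an interval $A$, let $c_A$ be its midpoint and let $A^*=[0,1]\cap\bigcup_{x\in A}[x-h,x+h]$. In particular, $x^*$ is the window at $x$. The symbol $\sum_A$ denotes a sum over the observed indices $i\le n$ with $U_i\in A$. Unless stated otherwise, the constants $c,C>0$ depend only on $K$ and $\alpha$, and $n$ is large.

### 3.2. Comments on the Assumptions

The complete data are i.i.d., so the small ball, martingale, locating and smoothness conditions (H.1)–(H.5) of [4] hold under (A.1) and (A.4). All dependence lies in the missingness. Assumption (A.2) keeps the Lipschitz and positivity requirements of (H.6) in [4], with symmetry in place of monotonicity. Assumption (A.4) imposes no rate in the ergodic theorem.

The cap in (1) guards against the instability of local linear fits in nearly empty windows [21]. When all leverages are at most $1/2$, $\mathrm{CV}_n$ is the leave-one-out criterion of [4], summed over the observed responses. By Lemma 3 below, this happens with probability tending to one if $\pi_i$ is bounded away from zero. It also happens on the events of our lower bound, which therefore applies to the uncapped criterion as well.

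### 3.3. Asymptotic Optimality

**Theorem 1.** *Assume (A.1)–(A.4) and*
$$\mathbb E\log\big(1/\pi_1(U_1)\big)<\infty. \tag{2}$$
*Then, in probability,*
$$\max_{h\in\mathcal H_n}\frac{|L_n(h)-R_n(h)|+\big|\mathrm{CV}_n(h)-\sum_{i\le n}\xi_i^2-R_n(h)\big|}{R_n(h)}\longrightarrow0 .$$
*Consequently, cross-validation is asymptotically optimal, and $L_n(\widehat h_n)/\min_{\mathcal H_n}R_n\to1$ in probability.*

To prepare the proof, write the error at an observed point as $d_i=\widehat r_h(U_i)-r(U_i)=(H\epsilon)_i+b_i$, where $b_i=b(U_i)$ is the error of the fit to noiseless responses. Then
$$\mathrm{CV}_n(h)-\sum_{i\le n}\xi_i^2=\sum_{\text{cells }I}\big(L_I-2T_I-2B_I+\Delta_I\big), \tag{3}$$
where
$$L_A=\sum\nolimits_Ad_i^2,\qquad T_A=\sum\nolimits_A\epsilon_i\sum_{j\ne i}H_{ij}\xi_j,\qquad B_A=\sum\nolimits_A\epsilon_ib_i,$$
$$\Delta_A=\sum\nolimits_A\Big[(\epsilon_i-d_i)^2\big\{(1-\min(H_{ii},1/2))^{-2}-1\big\}-2H_{ii}\epsilon_i^2\Big].$$
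The weights $H_{ij}$ depend on the errors through the mechanism, so $T_I$ need not be centered.

The next three lemmas assume only (A.1)–(A.3), and they hold uniformly over all mechanisms.

**Lemma 1.** *Let $\kappa=\alpha/3$. There is an event $\Omega_n$, with $\mathbb P(\Omega_n)\to1$, on which $\min_{i\ne j}|U_i-U_j|\ge n^{-3}$, $\max_i\epsilon_i^2\le4\log n$, and*
$$\Big|\sum\nolimits_A\epsilon_i^l-n\int_A\bar\pi_n\Big|\le n^{-\kappa}N \tag{4}$$
*for all $h\in\mathcal H_n$, all intervals $A$ of length at most $3h$, and $l\in\{0,2\}$. On $\Omega_n$, (4) also holds for the complete sample, with $\bar\pi_n$ replaced by $1$.*

Given a cell $I$, an interval $A\subset I^*$, an affine function $f$ and an integer $k\ge1$, put
$$\|f\|_{A,k}^2=\int_Af^2\,d\nu+2^{-k}N\sup_{I^*}f^2 .$$

**Lemma 2.** *There are random variables $\zeta_I\ge0$ such that, on $\Omega_n$, for all $k\ge1$, all affine $f,g$, all $t\le n$ and all intervals $A$,*
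$$\Big|\sum_{j\le t,\;U_j\in A}\xi_jf(U_j)\Big|\le C\sqrt{k+\zeta_I}\;\|f\|_{A,k}\qquad(A\subset I^*), \tag{5}$$
$$\Big|\sum_{i\ne j,\;U_i\in A}\xi_i\xi_jK_{ij}f(U_i)g(U_j)\Big|\le C(k+\zeta_I)\,\|f\|_{A,k}\,\|g\|_{A^*,k}\qquad(A\subset I). \tag{6}$$
*For each fixed $\theta\in(0,1]$, with probability tending to one, every $h\in\mathcal H_n$ and every set $\mathcal B$ of at most $\theta M$ cells satisfy*
$$\sum_{I\in\mathcal B}\zeta_I\le C\theta\log(e/\theta)\,M. \tag{7}$$

**Lemma 3.** *Let $\lambda_I=1+h^{-1}\int_I\log(1/\bar\pi_n)$ and $\Lambda_I=\lambda_I+\zeta_I$. On $\Omega_n$, for every cell,*
$$|T_I|+\sum\nolimits_I(H\epsilon)_i^2+\sum\nolimits_IH_{ii}\epsilon_i^2\le C\Lambda_I,\qquad |b_i|\le C\mathfrak b,\qquad |B_I|\le C\mathfrak b\sqrt N\,\Lambda_I .$$
*If $\lambda_I\le(\kappa/2)\log n$, then also $H_{ii}\le Ce^{\lambda_I}/N$ for $U_i\in I$.*

The linear dependence on $\lambda_I$ in Lemma 3 is what makes (2) sufficient.

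### 3.4. The Lower Bound

For $\omega\ge1$, let $\mathcal E_n(\omega)$ be the event on which
$$\widehat h_n\le\omega\,\underline h_n,\qquad L_n(\widehat h_n)\ge\frac1{\omega\,\underline h_n},$$
while $L_n(h)\le\omega R_n(h)$ and $\max_iH_{ii}\le1/2$ for every $h\in\mathcal H_n$.

**Theorem 2.** *Assume (A.1)–(A.3) and $n\overline h_n^{\,3}\underline h_n^2\to0$. Let $p\in(0,1)$, let $1\le\omega_n\to\infty$, and let $\Psi:[1,\infty)\to[0,\infty)$ be nondecreasing with*
$$\liminf_{t\to\infty}\Psi(t)/\log t=0 .$$
*There is a mechanism, depending on these choices and on $r$, with the following properties.*

*(i) It satisfies (A.4), with $p(\cdot)\equiv p$ and $\mathbb E\Psi(1/\pi_1(U_1))<\infty$.*

*(ii) It uses only covariates, previously observed responses and independent randomization.*

*(iii) Along a deterministic sequence $n_k\to\infty$, the events $\mathcal E_{n_k}(\omega_{n_k})$ have probability at least $1/8$ for large $k$. Almost surely, infinitely many of them occur.*

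The bandwidth condition holds if $\underline h_n\le n^{-1/2}$. It also holds if $\overline h_n=O(n^{-1/5})$ and $\underline h_n=o(n^{-1/5})$.

The mechanism is assembled from the following rule.

**Definition 1 (bisection rule).** Fix $n$, put $h=\underline h_n$, and let $\eta>0$ be small. Let $J$ be the largest integer with $\eta\le30^{-60J}$, and set
$$\gamma=30^{-J},\qquad D=\gamma^3,\qquad q_j=\tfrac12\,27^{\,j-J}\quad(1\le j\le J).$$
A *zone* is an interval made of consecutive cells whose number is divisible by three. Divide it into *sites* of length $3h/2$. The *core* $O_1$ of a site is its central interval of length $Dh$. Fix $J$ consecutive rounds, each lasting $\lfloor n/(2J)\rfloor$ time steps.

On the zone put $\pi_i=\eta$, except that during round $j$ we put $\pi_i=\eta+q_j$ on the interval $O_j$ of each site. The *probes* of that site and round are the indices with $U_i\in O_j$ and $\eta<W_i\le\eta+q_j$. Their responses are observed. Let $S_j$ be the sum of $Y_i-r(U_i)$ over these probes. Then $O_{j+1}$ is the left third of $O_j$ if $S_j\ge0$, and the right third otherwise.

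The rule arranges the noise along a line. Fitting that line lowers the residual sum of squares by order $\log(1/\eta)$ per site, whereas the leave-one-out correction charges only a constant.

**Lemma 4.** *Assume (A.1)–(A.3) and $n\overline h_n^{\,3}\underline h_n^2\to0$. There are constants $\eta_*>0$ and $C_1\ge1$ with the following property. Fix $p,\eta_0\in(0,1)$, $\eta\le\min(\eta_*,\eta_0)$ and $\chi>0$ such that*
$$\chi\log(1/\eta)\ge C_1\log(e/\eta_0). \tag{8}$$
*Suppose that at times $1,\dots,n$ the mechanism follows the bisection rule on a fixed zone in $[0,1/2]$ of length at least $\chi$, with all rounds inside $\{1,\dots,n\}$. Suppose also that $\pi_i\ge\eta_0$ off the zone and $\pi_i=p$ on $(1/2,1]$. Define $R_n$ with the constant $p$. Then, for some $\omega$ independent of $n$,*
$$\mathbb P(\mathcal E_n(\omega))\ge1-C_1/\log(1/\eta)-o(1),$$
*uniformly over such mechanisms.*

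### 3.5. Application to the Usual Bandwidth Range

**Corollary 1.** *Assume (A.1) and (A.2). Let $0<\alpha<1/5$, and let $\mathcal H_n$ consist of all reciprocals of integers in $[n^{-1+\alpha},n^{-\alpha}]$.*

*(i) Let $\Psi:[1,\infty)\to[0,\infty)$ be nondecreasing. The criterion (1) is asymptotically optimal for every mechanism satisfying (A.4) and $\mathbb E\Psi(1/\pi_1(U_1))<\infty$ if and only if*
$$\liminf_{t\to\infty}\Psi(t)/\log t>0 .$$

*(ii) For every $p\in(0,1)$ there are $\eta,c',C'>0$ such that the class $\mathcal P$ of mechanisms satisfying (A.4), $p(\cdot)\equiv p$ and $\pi_i\ge\eta$ obeys*
$$\liminf_{n\to\infty}\;\sup_{\mathcal P}\mathbb P\big(L_n(\widehat h_n)/n\ge c'n^{-\alpha}\big)\ge\tfrac18 ,$$
*whereas the deterministic bandwidth $h_n=1/\lceil n^{1/5}\rceil$ obeys*
$$\sup_{\mathcal P}\mathbb P\big(L_n(h_n)/n>C'n^{-4/5}\big)\to0 .$$

Thus cross-validation is asymptotically optimal for each member of $\mathcal P$, but it misses the worst-case rate by a power of $n$. Since $L_n/n$ is at most the squared uniform error, our lower bounds also apply to the uniform loss considered in [4].

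## 4. Concluding Remarks

In the model of Section 2, the validity of cross-validation is governed by the propensity given the past, and the logarithm is the exact moment required. Theorem 2 does not contradict statements about deterministic bandwidths. It shows that their optimized rate does not pass to the cross-validated bandwidth under ergodicity and MAR alone. It is a lower bound for this selector, and it does not exclude other data-driven rules.

The counterexample applies to every larger class of models containing ours. The positive result is proved only for one projection, Gaussian errors, the in-sample loss and the capped criterion. We do not know the threshold for infinite-dimensional semi-metrics. Neither theorem covers kernels that vanish at the edge of their support, such as the Epanechnikov kernel in the simulations of [4].

## Appendix A

Let $\mathcal U=\sigma(U_i,W_i:1\le i\le n)$ and $\mathcal G_t=\mathcal F_t\vee\mathcal U$. Then $\varrho_t$ is $\mathcal G_{t-1}$-measurable, and $\epsilon_t$ is independent of $\mathcal G_{t-1}$.

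For a function $\phi$ on an interval $A$, let $[\phi]_A$ be the sum of its supremum norm and its total variation. This norm is submultiplicative, and $[1/\phi]_A\le[\phi]_A/\inf_A\phi^2$. By summation by parts, inserting a factor $\phi(U_j)$ in (5), or $\phi(U_i)$ in (6), multiplies the bound by at most $[\phi]_A$. The same applies to an integrand in (4). This argument is pathwise, so $\phi$ may be random.

Put $V_x(f,g)=\int K((u-x)/h)f(u)g(u)\,d\nu(u)$. Since $K$ has bounded variation,
$$[x\mapsto V_x(f,g)]_A\le C\int_{A^*}|fg|\,d\nu. \tag{A1}$$
If $x^*$ contains two observed points, let $\psi_x$ be the affine function satisfying $V_x(\psi_x,f)=f(x)$ for all affine $f$. Then
$$H_{ij}=K_{ij}\psi_{U_i}(U_j),\qquad V_x(\psi_x,\psi_x)=\psi_x(x)=\sup_f\frac{f(x)^2}{V_x(f,f)}. \tag{A2}$$

We also record two bounds for the last term in (3). First,
$$|\Delta_I|\le C\Big(L_I+\sum\nolimits_IH_{ii}\epsilon_i^2\Big). \tag{A3}$$
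Second, each summand of $\Delta_I$ is at most $C(H_{ii}^2\epsilon_i^2+H_{ii}|\epsilon_id_i|+H_{ii}d_i^2)$ in absolute value, and $\sum_{i\le n}\epsilon_i^2\le2n$ on $\Omega_n$. Hence, for any family of cells on which $H_{ii}=O(1/N)$ uniformly, the Cauchy–Schwarz inequality gives
$$\sum|\Delta_I|=O(N^{-1/2})\,\big(M+L_n(h)\big). \tag{A4}$$

**Proof of Lemma 1.** The first two assertions follow from union bounds. Let $A$ have endpoints in $n^{-1}\mathbb Z$ and length at most $4h$. The difference in (4) is an $(\mathcal F_i)$-martingale whose increments have conditional $q$th absolute moments at most $C_qh$. By Rosenthal's inequality, its $q$th moment is at most $C_qN^{q/2}$. Now $n^{-\kappa}N\ge n^{\alpha/6}\sqrt N$, and there are $O(n^3)$ pairs $(h,A)$. Taking $q$ large proves (4) for these intervals, with half the stated bound. Any other interval lies between two of them whose compensators differ by at most $2$, and the summands are nonnegative. The complete sample is the case $\pi_i\equiv1$. □

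**Proof of Lemma 2.** *Construction of $\zeta_I$.* Rank the $m$ design points in $I^*$, observed or not. On $\Omega_n$ we have $m\le4N$. An *interval of level $l$* is the convex hull of the points with ranks in $(am2^{-l},a'm2^{-l}]$, for integers $0\le a\le a'\le2^l$. It is *basic* if $a'=a+1$. An affine function has level $l$ if its coefficients in the basis $1,(u-c_I)/h$ lie in $2^{-l}\mathbb Z\cap[-1,1]$. There are at most $C^l$ triples $(A,f,g)$ of level $l$, and they are $\mathcal U$-measurable.

For each triple, let $S_t$ be either $N^{-1/2}$ times the sum in (5) or, if $A\subset I$, $N^{-1}$ times the sum in (6) restricted to $i,j\le t$. In both cases $S_t=\sum_{s\le t}a_s\xi_s$, where $a_s$ is $\mathcal G_{s-1}$-measurable and vanishes unless $U_s\in I^*$. Put $\langle S\rangle_t=\sum_{s\le t}\varrho_sa_s^2$. The processes
$$\exp\big(\tau S_t-\tau^2\langle S\rangle_t/2\big),\qquad\tau=\pm2^q,\quad q\in\mathbb Z,$$
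are martingales. Mix them over all levels, triples and values of $\tau$, with weights that sum to one and are at least $ce^{-Cl}/(1+q^2)$. Call the mixture $\mathcal M_{I,t}$ and set $\zeta_I=\log\max_{0\le t\le n}\mathcal M_{I,t}$.

For every $q$ we then have
$$|S_t|\le2^{-q}\big\{\zeta_I+Cl+\log(1+q^2)\big\}+2^{q-1}\langle S\rangle_n .$$
Choosing $2^q$ within a factor two of $\sqrt{l+\zeta_I}/v$ gives the pathwise implication
$$\langle S\rangle_n\le v^2,\quad|\log v|\le C(l+\zeta_I)\quad\Longrightarrow\quad\max_t|S_t|\le Cv\sqrt{l+\zeta_I}. \tag{A5}$$

*Proof of (5).* Put $n_l(f,A)^2=\int_Af^2d\nu+2^{-l}N$. For objects of level $l$ this lies in $[2^{-l}N,CN]$. Thus (A5) bounds the sum in (5) by $C\sqrt{l+\zeta_I}\,n_l(f,A)$.

As a set of design points, an arbitrary interval is the disjoint union of an interval of level $k$ and at most two basic intervals of each level $l$ with $k<l\le\lceil\log_2m\rceil$. Each such basic interval contains at most $3m2^{-l}$ points. For $f$ of level $k$, their total contribution is at most
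$$C\sum_{l>k}\sqrt{(l+\zeta_I)2^{-l}N}\le C\sqrt{(k+\zeta_I)2^{-k}N}.$$
Finally, scale a general $f$ so that its largest coefficient has modulus one, and round it to level $k$. The remainder is a combination of the two basis functions with coefficients at most $2^{-k}$. This proves (5).

*Proof of (6).* For the quadratic sum,
$$Na_s=\mathbb 1_A(U_s)f(U_s)\sum_{j<s}K_{sj}g(U_j)\xi_j+g(U_s)\sum_{i<s,\;U_i\in A}K_{is}f(U_i)\xi_i ,$$
and the second term vanishes unless $U_s\in A^*$. Applying (5) and summation by parts to both inner sums gives, for a triple of level $l$,
$$N^2\langle S\rangle_n\le C(l+\zeta_I)\,n_l(f,A)^2\,n_l(g,A^*)^2 .$$
By (A5), the sum in (6) is at most $C(l+\zeta_I)n_l(f,A)n_l(g,A^*)$. For a general $A$, the basic intervals contribute at most $C\sum_{l>k}(l+\zeta_I)\sqrt{2^{-l}N}\,n_k(g,A^*)$. Rounding $f$ and $g$ as before proves (6).

*Proof of (7).* Cells whose indices are congruent modulo four have disjoint sets $I^*$, so their martingales never move at the same time. The product of these martingales, each stopped at its own stopping time, is therefore a martingale. For such a family and $y_I\ge0$, it follows that
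$$\mathbb P(\zeta_I\ge y_I\text{ for all }I)\le e^{-\sum y_I}.$$
Integrating, and applying Hölder's inequality to the four classes, gives $\mathbb E\exp(\frac18\sum_{\mathcal B}\zeta_I)\le2^{|\mathcal B|}$ for every fixed $\mathcal B$. There are at most $(e/\theta)^{\theta M}$ sets of size at most $\theta M$. For large $C$, (7) therefore fails at a given $h$ with probability at most $e^{-\theta M}$. The sum of these probabilities over $M\ge1/\overline h_n$ tends to zero. □

**Proof of Lemma 3.** *Step 1: leverages.* Every affine $f$ satisfies $\exp(h^{-1}\int_I\log f^2)\ge c\sup_{I^*}f^2$. Jensen's inequality gives
$$h^{-1}\int_I\bar\pi_nf^2\ge ce^{-\lambda_I}\sup_{I^*}f^2 .$$
Suppose until Step 5 that $I$ contains at least two observed points. Then, for some $\gamma_I\le1/2$,
$$\int_If^2d\nu\ge\gamma_IN\sup_{I^*}f^2\quad\text{for all affine }f,\qquad\log(1/\gamma_I)\le C\lambda_I. \tag{A6}$$
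Indeed, if $\lambda_I\le(\kappa/2)\log n$, then (4) gives $\gamma_I=ce^{-\lambda_I}$. Otherwise the spacing bound in Lemma 1 gives $\gamma_I=cn^{-7}$.

Take the least $k$ with $2^{-k}\le\gamma_I^2$. Then $k+\zeta_I\le C\Lambda_I$, and
$$\|f\|_{A,k}^2\le\int_Af^2d\nu+\gamma_I\int_If^2d\nu. \tag{A7}$$
Give the plane of affine functions the inner product of $L^2(\nu|_I)$. For any orthonormal basis $w,v$, (A2) yields $H_{ii}\le C(w^2+v^2)(U_i)$. Hence $\sum_IH_{ii}\le C$ and $H_{ii}\le C/(\gamma_IN)$. Moreover, $\sum_IH_{ii}\epsilon_i^2\le C\lambda_I$. This follows from (4) in the first case above, and from $\epsilon_i^2\le4\log n$ in the second. Finally, (5), (A2) and (A7) give
$$(H\epsilon)_i^2\le C\Lambda_IH_{ii}. \tag{A8}$$
It remains to treat $T_I$ and the bias.

*Step 2: dividing the cell.* Let $G(E)$ be the quadratic form $f\mapsto\int_Ef^2d\nu$. For $x\in I$ write $G(x^*)=G_x^-+G_x^+$, where
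$$G_x^-=G([x-h,c_I]),\qquad G_x^+=G((c_I,x+h]).$$
The first form decreases with $x$ and the second increases. Let $\ell(x)$ be the least eigenvalue of $G(x^*)$. We have $\ell(x)\ge1$ and $\operatorname{tr}G(I^*)\le C/\gamma_I$. We treat the interval $I_+=\{x\in I:\operatorname{tr}G_x^+\ge\operatorname{tr}G_x^-\}$. Its complement is handled by reflection.

We claim that if $x\le y$ lie in $I_+$ and $\ell(x),\ell(y)\le t$, then
$$\lambda_{\min}\big(G([x,y]^*)\big)\le13t. \tag{A9}$$
Let $w_x,w_y$ be unit minimizing vectors, and write $w_y=a_1w_x+a_2v$ with $v$ a unit vector orthogonal to $w_x$. Both $G_x^+(w_x)$ and $G_x^+(w_y)$ are at most $t$, so $a_2^2G_x^+(v)\le4t$. Also
$$G_x^-(v)\le\operatorname{tr}G_x^+\le G_x^+(v)+t .$$
Thus $a_2^2G_x^-(v)\le5t$ and $G_x^-(w_y)\le12t$. Since $G([x,y]^*)=G_x^-+G_y^+$, the claim follows.

For $s\ge0$, let $E_s$ be the convex hull of $\{x\in I_+:\ell(x)\le2^s\}$, and put $E_{-1}=\emptyset$. The set $E_s\setminus E_{s-1}$ has at most two components. Fix one of them, $A$. On $A$ we have $\ell>2^{s-1}$. Since $\nu$ has finite support, (A9) provides an orthonormal basis $w,v$ with $G(A^*)(w)\le13\cdot2^s$. Divide $A$ into the *pieces*
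$$A_a=\{x\in A:2^a\le\operatorname{tr}G_x^+<2^{a+1}\}.$$
A nonempty piece has $a\ge s-1$ and satisfies
$$\operatorname{tr}G(A_a^*)\le2^{a+2},\qquad\det G(A_a^*)\le C2^{s+a},\qquad\det V_x\ge c2^{s+a}\quad(x\in A_a). \tag{A10}$$
Both $s$ and $a$ take $O(\log(1/\gamma_I))$ values, and each value creates at most two division points. So the whole cell has at most $C\log(1/\gamma_I)$ pieces. By (A7),
$$\sum_a\|w\|_{A_a,k}^2\le C,\quad\|w\|_{A,k}+\|v\|_{A,k}\le C,\quad\|w\|_{A^*,k}\le C2^{s/2},\quad\|v\|_{A_a^*,k}\le C2^{a/2}. \tag{A11}$$

*Step 3: the term $T_I$.* Put $\rho_a=2^{-(s+a)/2}\int_{A_a^*}|wv|\,d\nu$. The sets $F_a=A_a^*\setminus\bigcup_{a'<a}A_{a'}^*$ are disjoint subsets of $A^*$. The Cauchy–Schwarz inequality gives
$$\rho_a\le C\sum_{a'\le a}2^{(a'-a)/2}\big(2^{-s}G(F_{a'})(w)\big)^{1/2}.$$
Young's convolution inequality now yields $\sum_a\rho_a^2\le C$.

Abbreviate $V_{wv}=V_x(w,v)$, and similarly for the other entries. Inverting $V_x$ gives
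$$\psi_x(u)=\frac{w(x)w(u)}{V_{ww}}+\frac{V_{wv}^2\,w(x)w(u)}{V_{ww}\det V_x}-\frac{V_{wv}\{w(x)v(u)+v(x)w(u)\}}{\det V_x}+\frac{V_{ww}\,v(x)v(u)}{\det V_x}.$$
By (A1), $[1/V_{ww}]_A\le C2^{-s}$. By (A1) and (A10), the other three coefficients have norms $[\,\cdot\,]_{A_a}$ at most
$$C\rho_a^22^{-s},\qquad C\rho_a2^{-(s+a)/2},\qquad C2^{-a},$$
respectively. Apply (6) to the first term on all of $A$, and to the remaining terms on each piece. With (A11) and the Cauchy–Schwarz inequality,
$$|T_A|\le C\Lambda_I\Big\{2^{-s/2}+\sum_{a\ge s-1}\big(2^{-s/2}\rho_a\|w\|_{A_a,k}+2^{-a/2}\big)\Big\}\le C\Lambda_I2^{-s/2}.$$
Summing over $s$ proves $|T_I|\le C\Lambda_I$.

*Step 4: the bias.* Let $r_{u,u'}$ be the affine function that agrees with $r$ at $u$ and $u'$. By the Cauchy–Binet formula, $b(x)$ is the average of $r_{u,u'}(x)-r(x)$ with respect to the measure
$$K\Big(\frac{u-x}h\Big)K\Big(\frac{u'-x}h\Big)(u-u')^2\,d\nu(u)\,d\nu(u').$$
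For $u,u'\in I^*$ we have $[r_{u,u'}-r]_I\le C\mathfrak b$. In particular, $|b|\le C\mathfrak b$.

The total mass of this measure is a multiple of $\det V_x$, and $\iint_{A_a^*\times A_a^*}(u-u')^2d\nu\,d\nu$ is the same multiple of $\det G(A_a^*)$. Thus (A10) gives $[b]_{A_a}\le C\mathfrak b$. Since there are at most $C\lambda_I$ pieces, (5) yields
$$|B_I|\le C\mathfrak b\sqrt{\Lambda_I}\sum_{\text{pieces}}\|1\|_{A_a,k}\le C\mathfrak b\sqrt{\Lambda_I\lambda_IN}.$$

*Step 5: fewer than two observed points.* An empty cell contributes nothing. If $I$ has exactly one observed point $U_i$, then $\lambda_I>(\kappa/2)\log n$ by Step 1, so $\epsilon_i^2\le C\lambda_I$. If this point is alone in its window, then $H_{ii}=1$ and $b_i=0$. Otherwise, the spacing bound in the window gives (A8) with $k=\lceil8\log_2n\rceil$, and Step 4 gives $|b_i|\le C\mathfrak b$. All assertions follow, since $|T_I|\le|\epsilon_i(H\epsilon)_i|+\epsilon_i^2$. □

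**Proof of Theorem 1.** In this proof, constants may also depend on $r$ and on the mechanism. Note that $R_n(h)\asymp M(1+N\mathfrak b^2)$. Fix a small $\theta$ with $1/\theta$ an integer, and write $\iota(\theta)$ for deterministic quantities that tend to zero with $\theta$. All bounds below hold simultaneously for $h\in\mathcal H_n$, with probability tending to one.

*Step 1: bad cells.* Put $F_n=n^{-1}\sum_i\log(1/\pi_i)$ and $F(u)=\mathbb E\log(1/\pi_1(u))$. By (2), $F$ is integrable. The mean ergodic theorem at almost every $u$, followed by dominated convergence, gives
$$\mathbb E\|\bar\pi_n-p\|_{L^1}\to0,\qquad\mathbb E\|F_n-F\|_{L^1}\to0 .$$
Put $p_I=p(c_I)$. Call $I$ *good* if it is not an end cell and $h^{-1}\int_{I^*}|\bar\pi_n-p_I|\le\theta^2$. By Markov's inequality and the continuity of $p$, at most $\theta M$ cells are bad. Since $\log(1/\bar\pi_n)\le F_n$, (7) gives $\sum_I\Lambda_I\le CM$ and
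$$\sum_{I\text{ bad}}\Lambda_I\le M\Big(C\theta\log(e/\theta)+\sup_{|E|\le\theta}\int_EF\Big)=\iota(\theta)M .$$
By Lemma 3 and (A3), $L_n\le CR_n$, and the bad cells contribute at most $\iota(\theta)R_n$ to each term in (3).

*Step 2: good cells.* Divide every cell into intervals $A$ of length $\theta h$, and put $\bar b_I=\mu_2h^2r''(c_I)/2$. On a good cell,
$$N\psi_x(u)=p_I^{-1}+\phi_0(x)+\phi_1(x)\frac{u-c_I}h,\qquad b(x)=\bar b_I+\phi_2(x), \tag{A12}$$
where $[\phi_0]_A+[\phi_1]_A\le C\theta$ and $[\phi_2]_A\le C\theta\mathfrak b$.

To see this, subtract from $r$ its tangent at $c_I$. By (4), the normalized kernel moments defining $\psi_x$ and $b(x)$ are within $C\theta$ of their values under the measure $np_I\,du$, with an extra factor $\mathfrak b$ for those involving $r$. Under that measure, symmetry of $K$ gives $N\psi_x=1/p_I$ and $b(x)=\bar b_I+o(\mathfrak b)$. The variations of these moments on $A$ obey the same bounds, because $K$ is Lipschitz on its support and at most $C\theta N$ points cross the window edges. This proves (A12). In particular, (A4) applies to the good cells.

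For every cell define
$$T_I^0=\frac1{Np_I}\sum_{i\ne j,\;U_i\in I}K_{ij}\xi_i\xi_j,\qquad B_I^0=\bar b_I\sum\nolimits_I\epsilon_i,\qquad L_I^0=\theta Np_I\sum_{A\subset I}(Z_A+\bar b_I)^2,$$
where $Z_A=(Np_I)^{-1}\sum_jK((U_j-c_A)/h)\xi_j$. Lemma 2 with $k=1$ gives $NZ_A^2\le C(1+\zeta_I)$ and bounds all three quantities by $C(1+\zeta_I+N\mathfrak b^2)$.

Now use Lemma 2 with $k=\lceil\log_2(1/\theta)\rceil$. A bounded affine function has $\|f\|_{A,k}\le C\sqrt{\theta N}$ on an interval of length $\theta h$. On a good cell, (A12) therefore gives
$$|T_I-T_I^0|\le C\sqrt\theta\,(k+\zeta_I),\qquad|B_I-B_I^0|\le C\mathfrak b\sqrt{\theta N(k+\zeta_I)},$$
$$|d_i-Z_A-\bar b_I|\le C\sqrt{\theta(k+\zeta_I)/N}+C\theta\mathfrak b\qquad(U_i\in A).$$
For the last bound, compare the kernels centered at $U_i$ and $c_A$. Their difference has norm $[\,\cdot\,]\le C$ on two edge intervals of length at most $\theta h$, and norm at most $C\theta$ on each of $O(1/\theta)$ remaining intervals of at most that length.

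Since $\nu(A)=(1+O(\theta))\theta Np_I$, we also obtain $|L_I-L_I^0|\le C\sqrt\theta\,(k+\zeta_I+N\mathfrak b^2)$. Together with Step 1, this shows that replacing $L_I,T_I,B_I$ by $L_I^0,T_I^0,B_I^0$ in all cells changes each sum by at most $\iota(\theta)R_n$.

*Step 3: the replacements.* Their coefficients are $\mathcal U$-measurable. Both $\sum_IT_I^0$ and the off-diagonal quadratic part of $\sum_IL_I^0$ have coefficients $O(1/N)$, supported on $|U_i-U_j|\le2h$. Both $\sum_IB_I^0$ and the linear part of $\sum_IL_I^0$ have coefficients $O(\mathfrak b)$.

When the complete-sample counts satisfy (4), inequality (B1) bounds the conditional fourth moments of these four sums by $CR_n^2$. Each exceeds $\theta R_n$ in modulus with conditional probability at most $C\theta^{-4}M^{-2}$. The sum over $M\ge1/\overline h_n$ tends to zero.

By (4), the diagonal quadratic part of $L_I^0$ is $\|K\|_2^2+O(\theta)$ on a good cell and $O(1)$ on a bad one. The constant part is $Np_I\bar b_I^2$. Letting $\theta\to0$ and using (3), we obtain, uniformly in $h$,
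$$\sum_IL_I=\sum_I\big(\|K\|_2^2+Np_I\bar b_I^2\big)+o_P(R_n),\qquad\mathrm{CV}_n-\sum_i\xi_i^2=L_n+o_P(R_n). \tag{A13}$$
The deterministic sum is $R_n(1+o(1))$, which proves the theorem. The same proof gives the first relation in (A13) when both sums are restricted to the cells contained in $[3/4,1]$. □

**Proof of Lemma 4.** We work on $\Omega_n$ and on the event (7) with $\theta=1$. Constants $C_\eta$ may depend on all the fixed parameters.

*Step 1: all bandwidths.* Since $\pi_i\ge\eta$, Lemma 3 gives $H_{ii}\le C_\eta/N$ and $L_n\le C_\eta R_n$. With (3) and (A4), it also gives
$$\mathrm{CV}_n(h)-\sum_i\xi_i^2\ge-C_\eta\big(h^{-1}+\sqrt{nh^3}\big),\qquad h\in\mathcal H_n. \tag{A14}$$
In Steps 2–4 take $h=\underline h_n$. Then $N\mathfrak b^2\to0$, so
$$\mathrm{CV}_n(h)-\sum_i\xi_i^2=\Gamma([0,1])+o(M),\qquad\Gamma(A):=\sum\nolimits_A(H\epsilon)_i^2-2T_A. \tag{A15}$$

*Step 2: the gain on a core.* Put $N'=DN$ and $N_j=\lfloor n/(2J)\rfloor q_j|O_j|$. The number $\sigma_*^2=N_j|O_j|^2$ does not depend on $j$. Chernoff's bound gives a $\mathcal U$-measurable event, of probability tending to one, on which the following hold in every site:

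- Every possible $O_j$ has between $N_j/2$ and $2N_j$ probes.
- Each third of the core has at least $N_1/6$ probes in the first round.
- The core has at most $2N'$ design points.
- At most $2\eta N'$ points of the core, and at most $3\eta N$ points of the site, have $W_i\le\eta$.

We work on this event. Put $z(u)=(1,(u-c_{O_1})/(Dh))^\top$ and $\mathbf G=\int_{O_1}zz^\top d\nu$. The first round gives $\lambda_{\min}(\mathbf G)\ge cN_1\ge\gamma N'$, provided $\eta_*$ is small.

Let $\Pi$ be the least squares projection onto affine functions at the observed points of the core, and put $Q=\|\Pi\epsilon\|^2$. Let $u_*$ be the midpoint of $O_{J+1}$. By construction, $S_j(c_{O_j}-u_*)\ge|S_j||O_j|/6$. Hence
$$\sum\nolimits_{O_1}\epsilon_i(U_i-u_*)\ge\frac{\sigma_*}{9}\sum_{j=1}^J|Z_j|+\sum_{j=1}^J\;\sum_{\text{probes of round }j}\epsilon_i(U_i-c_{O_j})+\sum_{U_i\in O_1,\;W_i\le\eta}\epsilon_i(U_i-u_*),$$
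where $Z_j$ is $S_j$ divided by the square root of the number of its probes.

Given $\mathcal U$, the $Z_j$ are independent standard normal variables. The second term is a martingale with variance at most $J\sigma_*^2$. The third has second moment at most $C\sigma_*^2$, as is seen by splitting $U_i-u_*$ at $c_{O_1}$ and using $2\eta N'\le N_1$. Also $\sum_{O_1}(U_i-u_*)^2\le(2J+1)\sigma_*^2$. The Cauchy–Schwarz and Chebyshev inequalities give
$$\mathbb P(Q\ge cJ\mid\mathcal U)\ge1-C/J. \tag{A16}$$

*Step 3: comparison with the kernel fit.* Discard two sites at each end of the zone, and consider one of the others. Take $k=\lceil\log_2(1/\eta)\rceil\le CJ$. Let $\zeta$ be the sum of $\zeta_I$ over the two cells meeting the site. Recall that $\eta\le D^{20}$.

The set $O_1^*$ lies in the zone and meets no other core. Its observed points outside $O_1$ thus have $W_i\le\eta$, and there are at most $C\eta N$ of them. It follows that each component of $z$ has $\|\cdot\|_{O_1^*,k}\le C\sqrt{N'}$. Writing $V_x$ as a matrix in the basis $z$, we also get
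$$[V_x-K(0)\mathbf G]_{O_1}\le C(DN'+\eta ND^{-2})\le CDN'.$$
With $P=(K(0)\mathbf G)^{-1}$, this gives $[V_x^{-1}-P]_{O_1}\le CD\gamma^{-2}/N'=C\gamma/N'$. For $U_i\in O_1$, extending $\Pi$ by zero,
$$H_{ij}-\Pi_{ij}=K_{ij}\,z(U_i)^\top(V_{U_i}^{-1}-P)z(U_j)+\{K_{ij}-K(0)\mathbb 1_{O_1}(U_j)\}\,z(U_i)^\top Pz(U_j).$$

For each of these two matrices we bound its off-diagonal quadratic form in $\xi$ and the squared norm of its action on $\xi$. For the first matrix, (5) and (6) bound both by $C\gamma(k+\zeta)\le C(1+\zeta)$.

For the second, take out the four entries of $P$, each at most $C/(\gamma N')$ in modulus. Restrict $j$ to indices with $U_j\in O_1$ or $W_j\le\eta$. The remaining coefficients are $\mathcal U$-measurable, and their sum of squares is at most
$$CN'(D^2N'+\eta ND^{-2})\le CD^2N'^2 .$$
Since $D\le\gamma$, (B1) shows that both quantities have conditional absolute mean at most $C$.

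By (4), $\sum_{O_1}\Pi_{ii}\epsilon_i^2=2+o(1)$ uniformly over the sites. Using $\|\Pi\epsilon+y\|^2\le\frac32Q+3\|y\|^2$, we conclude that
$$\Gamma(O_1)\le-Q/2+C(1+\zeta)+\Xi,\qquad\Xi\ge0,\quad\mathbb E(\Xi\mid\mathcal U)\le C. \tag{A17}$$

The rest of the site consists of at most three intervals $A$, each inside one cell, with $\nu(A)\le3\eta N$. Every window centered there contains the core. In the basis $1,(u-c_{O_1})/h$, we therefore have $\lambda_{\min}(V_x)\ge cD^4N$, and (A1) gives $[V_x^{-1}]_A\le CD^{-8}/N$. By (5) and (6),
$$|\Gamma(A)|\le C\sqrt\eta\,D^{-8}(k+\zeta)\le C(1+\zeta). \tag{A18}$$

*Step 4: summation.* There are $\mathsf s\ge\chi M/2$ retained sites. By (A16), (A17) and Markov's inequality, with conditional probability at least $1-C/J$,
$$\sum_{\text{sites}}(Q/2-\Xi)\ge cJ\mathsf s .$$
Off the zone, $\lambda_I\le\log(e/\eta_0)$. The discarded sites form six cells, on which $\lambda_I\le\log(e/\eta)$. Lemma 3, (A15), (A17) and (A18) now give
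$$\mathrm{CV}_n(\underline h_n)-\sum_i\xi_i^2\le\frac{-c\chi\log(1/\eta)+C\log(e/\eta_0)+o(1)}{\underline h_n}\le-\frac1{\underline h_n},$$
provided that $C_1$ in (8) is large enough.

Since $(n\overline h_n^{\,3})^{1/2}=o(1/\underline h_n)$, comparison with (A14) forces $\widehat h_n\le C_\eta\underline h_n$. For bandwidths in this range, $R_n(h)=O(1/h)$. The data on $(1/2,1]$ are those of the constant mechanism $p$. The restricted form of (A13) therefore gives $L_n(h)\ge c/h$ throughout the range, with probability tending to one. This proves that $\mathcal E_n(\omega)$ holds for a fixed $\omega$, with the stated probability. □

**Proof of Theorem 2.** Put $m=\lceil2/\min(p,1-p)\rceil$.

*Step 1: one stationary stage.* Fix $\eta$, $\chi$ and a host interval of length at least $4m\chi$. For large $n$, the host contains $m$ disjoint zones with lengths in $[\chi,2\chi]$. Mark each time $t\in\mathbb Z$ independently with probability $1/n$, and attach to each mark a uniformly chosen zone. These choices are independent of the data, and we include them in every $\mathcal F_i$.

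At time $i$, the *active* zone is the one attached to the last mark $t<i$. On it we run the bisection rule, with the first round starting at time $t+\lceil n/2\rceil+1$. A new mark abandons the current run.

For $u$ in a zone, put $a(u)=\mathbb E[\pi_1(u)\mathbb 1\{\text{the zone of }u\text{ is active}\}]$, so that $0\le a(u)\le1/m$. When that zone is inactive, set
$$\pi_i(u)=\frac{p-a(u)}{1-1/m}\in[p/2,1].$$
This is not circular, because a run uses only its own probes. It gives $\mathbb E\pi_1(u)=p$.

Call the stage *aligned* if the last mark before time $n$ lies in $(-n/2,0]$. Then one zone is active at all times $1,\dots,n$, and all its rounds lie in the sample. The probability of alignment tends to $e^{-1}(1-e^{-1/2})>1/7$.

*Step 2: infinitely many stages.* Stage $k\ge1$ has host $(2^{-k-1},2^{-k})$ and its own independent marks. Outside all zones put $\pi_i=p$. Start with $\eta_0=p/2$ and $n_0=1$. By the hypothesis on $\Psi$, we can choose $\eta_k\le\min(\eta_*,\eta_{k-1})$ such that
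$$\chi_k:=\frac{C_1\log(e/\eta_{k-1})}{\log(1/\eta_k)}\le\frac{2^{-k-3}}{m\,n_{k-1}},\qquad\chi_k\Psi(1/\eta_k)\le2^{-k}.$$
Apply Lemma 4 with $(\eta,\eta_0,\chi)=(\eta_k,\eta_{k-1},\chi_k)$. Choose $n_k>n_{k-1}$ so large that its $o(1)$ term is at most $2^{-k}$, its constant $\omega$ is at most $\omega_{n_k}$, and stage $k$, built with $n=n_k$, is aligned with probability at least $1/7$. The uniformity in Lemma 4 allows this choice before the later stages are defined.

The resulting process is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic. Moreover,
$$\mathbb E\Psi(1/\pi_1(U_1))\le\Psi(2/p)+\sum_k2\chi_k\Psi(1/\eta_k)<\infty .$$
This proves (i), and (ii) holds by construction.

The zones of all stages after $k$ have total length at most $2^{-k}/n_k$. Replacing $\pi_i$ by $p$ on them changes the first $n_k$ observations with probability at most $2^{-k}$. If stage $k$ is aligned, Lemma 4 applies to the modified mechanism, conditionally on the marks. Since $C_1/\log(1/\eta_k)\le\chi_k$,
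$$\mathbb P\big(\text{stage }k\text{ is aligned and }\mathcal E_{n_k}(\omega_{n_k})\text{ fails}\big)\le3\cdot2^{-k}.$$
The alignment events are independent and have probability at least $1/7$. This gives the probability bound in (iii), and the two Borel–Cantelli lemmas give the almost sure assertion. □

**Proof of Corollary 1.** Here $\underline h_n\sim n^{-1+\alpha}$, $n\overline h_n^{\,3}\underline h_n^2\to0$ and $\min_{\mathcal H_n}R_n=O(n^{1/5})$.

(i) If the lower limit is positive, the moment condition implies (2), and Theorem 1 applies. Otherwise use Theorem 2 with $\omega_n=\log(en)$. On $\mathcal E_n(\omega_n)$, the ratio $L_n(\widehat h_n)/\min L_n$ is at least $n^{4/5-\alpha-o(1)}$.

(ii) For each $n$, use a single stage with host $(0,1/2)$, $\chi=1/(8m)$ and $\eta_0=p/2$. Fix $\eta$ so small that Lemma 4 applies and $C_1/\log(1/\eta)\le1/10$. The lower limit of the probability is then at least $9/70>1/8$. The assertion for $h_n$ follows from Lemma 3 and (7), uniformly over $\mathcal P$. □

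## Appendix B

Let $(\mathsf d_i)$ be martingale differences for a filtration $(\mathcal A_i)$, and let $q\ge2$. The inequalities of Burkholder and Rosenthal ([22], Theorems 2.10 and 2.12) state that
$$\mathbb E\Big|\sum_i\mathsf d_i\Big|^q\le C_q\,\mathbb E\Big(\sum_i\mathsf d_i^2\Big)^{q/2},$$
$$\mathbb E\Big|\sum_i\mathsf d_i\Big|^q\le C_q\Big\{\mathbb E\Big(\sum_i\mathbb E(\mathsf d_i^2\mid\mathcal A_{i-1})\Big)^{q/2}+\sum_i\mathbb E|\mathsf d_i|^q\Big\}.$$
The first inequality and Minkowski's inequality give $\|\sum_i\mathsf d_i\|_4^2\le C\sum_i\|\mathsf d_i\|_4^2$. Apply this conditionally on $\mathcal U$, once to a linear sum and twice to $\sum_i\xi_i\sum_{j<i}(a_{ij}+a_{ji})\xi_j$. For $\mathcal U$-measurable coefficients and every mechanism, we obtain
$$\mathbb E\Big[\Big(\sum_ia_i\xi_i\Big)^4\Bigm|\mathcal U\Big]\le C\Big(\sum_ia_i^2\Big)^2,\qquad\mathbb E\Big[\Big(\sum_{i\ne j}a_{ij}\xi_i\xi_j\Big)^4\Bigm|\mathcal U\Big]\le C\Big(\sum_{i\ne j}a_{ij}^2\Big)^2. \tag{B1}$$
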